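# Are We There Yet? A Sharp Threshold for Sampling with Time-Blind Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching models can generate good samples without a time input. The usual explanation is that time can be read from the noisy sample, so the extra training loss, the *time-blindness gap* $\Delta$, is small. But does a small gap imply correct samples? We answer this up to logarithmic factors for the standard ODE sampler with early stopping. For every data distribution in the ball of radius $\sqrt d$, the optimal time-blind field has squared Wasserstein error $\tilde O(\sqrt d\,(1+\Delta))$. The bound assumes no smoothness, Lipschitz constant, or low intrinsic dimension, and it is attained for every size of gap up to $\sqrt d$. The error per coordinate therefore vanishes when $\Delta$ is below $\sqrt d$, and it can stay constant when $\Delta$ is of order $\sqrt d$. In our example of failure, time is recoverable at rate $d^{-1/2}$ and the gap is a vanishing fraction of the coupling variance, yet a third of the samples are wrong. Mini-batch optimal transport does not repair it. The gap should thus be compared with $\sqrt d$, and its ratio to the coupling variance does not certify the sampler.

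## 1 Introduction

Flow matching [1, 2, 3] generates data by integrating a learned velocity field for a prescribed duration. Sun et al. [4] found that this procedure survives the removal of the time input. Helbling et al. [5] explained the finding through the training loss. They split its irreducible part into a coupling variance $\mathcal C_\pi$ and a time-blindness gap $\Delta$. For spiked Gaussian data, they proved that time is identifiable and that $\Delta/\mathcal C_\pi\to0$.

These results concern points drawn from the training interpolation, whereas a sampler visits points of its own making. The usual link between the two is a Grönwall estimate [4]. It is exponential in the Lipschitz constant of the velocity, which can be of order $d$ even for two data points. A different argument shows that, for data on a smooth manifold, time-blind trajectories reach the correct law at their own hitting times [7]. It does not say where they are when the sampler stops. So the question behind this line of work remains: how small must the cost of hiding time be for the samples to be right?

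We show that the critical size is $\sqrt d$. The whole error of a time-blind sampler comes from arriving early or late. Punctuality follows if some function of position increases at nearly unit rate along the training paths. An accurate time estimator need not have this property, since it may jump. Our main construction turns any sufficiently accurate estimator into such a function. A matching example shows that the required accuracy cannot be relaxed.

Our contributions are the following.

1. **A sampling guarantee from time estimation alone.** For any bounded data, an estimator of time with error below $d^{-1/4}$, up to logarithms, makes the fixed-duration sampler accurate. The estimator need only be measurable (Theorem 1).

2. **A distribution-free bound from loss to samples.** The squared Wasserstein error is $\tilde O(\sqrt d\,(1+\Delta))$ (Theorem 2).

3. **A matching failure mechanism.** Two streams that pass through the same place at different times exchange trajectories. This attains the bound, even though time is identifiable and $\Delta/\mathcal C_\pi\to0$ (Theorem 3).

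## 2 Problem Setup

**Flow matching.** Let $d\ge3$. The data $x\sim p_1$ satisfy $\|x\|\le R\sqrt d$ with $R\ge1$. Images in $[-1,1]^d$ have $R=1$. Unless stated otherwise, $\varepsilon\sim p_0=\mathcal N(0,I_d)$ is independent of $x$. Put
$$z_t=(1-t)\varepsilon+tx,\qquad u=x-\varepsilon,$$
and let $p_t$ be the law of $z_t$.

Training and sampling stop at $T=1-\sigma\in[\frac12,1)$. Thus $t\sim\mathcal U[0,T]$ and $z=z_t$. The optimal time-conditioned field $v^*(z,t)=\mathbb E[u\mid z,t]$ generates $p_T$ exactly, and $W_2(p_T,p_1)\le2R\sigma\sqrt d$.

**Time-blind flow matching.** The optimal time-blind field is $f^*(z)=\mathbb E[u\mid z]$. As in [5], its loss is $\mathcal C_\pi+\Delta$, where
$$\mathcal C_\pi=\mathbb E\|u-v^*(z,t)\|^2,\qquad \Delta=\mathbb E\|v^*(z,t)-f^*(z)\|^2 .$$
The *time-blind sampler* solves
$$\dot Y_s=f^*(Y_s),\qquad Y_0\sim p_0,$$
and returns $Y_T$, whose law we call $q_T$. The error $W_2^2(q_T,p_T)$ is always $O(R^2d)$. We call the sampler accurate when it is $o(d)$.

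**Time error.** We measure identifiability by
$$\mathcal E=\inf_\theta\ \mathbb E\left[\frac{(\theta(z)-t)^2}{t+d^{-2}}\right],$$
where $\theta:\mathbb R^d\to[0,T]$ ranges over measurable functions. Mean squared error $O(1/d)$ at every time gives $\mathcal E=O(\log d/d)$.

**Constants.** Write $L=\log d$. The notation $A\lesssim B$ means $A\le CB$, with $C$ at most a fixed power of $2R/\sigma$. In particular, $C$ depends on neither $d$ nor $p_1$.

## 3 The Sampling Error is a Timing Error

Let $\rho=\int_0^Tp_t\,dt$. Integrating the continuity equation $\partial_tp_t+\operatorname{div}(p_tv^*)=0$ over time gives
$$\operatorname{div}(\rho f^*)=p_0-p_T. \tag{1}$$
This is the identity behind Beckmann transport models [7]. It implies that the time-blind flow passes through $p_T$ at a random arrival time. To control that time we use the following quantity.

**Definition 1 (Clock).** A *clock* is a $C^1$ function $\Theta:\mathbb R^d\to[0,1]$. Its *defect* is
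$$\mathcal K(\Theta)=\int_0^T\mathbb E\Big[(\Theta(z_t)-t)^2+H\big(u\cdot\nabla\Theta(z_t)-1\big)\Big]dt,$$
where $H$ is the Huber function: $H(y)=y^2$ for $|y|\le1$ and $H(y)=2|y|-1$ otherwise.

**Proposition 1 (Clocks Control the Sampler).** *There is a random time $\zeta$ with $Y_\zeta\sim p_T$ such that, for every clock $\Theta$,*
$$W_2^2(q_T,p_T)\ \lesssim\ 1+d\,\mathbb E\min\{(\zeta-T)^2,1\}\ \lesssim\ 1+d\,\mathcal K(\Theta).$$
*(Proof in Appendix A.)*

The defect is computed along the straight training paths. We never compare two ODE trajectories, so no Lipschitz constant appears.

## 4 A Gap Below $\sqrt d$ Keeps the Sampler on Time

### 4.1 An Accurate Estimator Yields a Clock

**Theorem 1 (Identifiability Implies Accurate Sampling).** *For every data distribution with $\|x\|\le R\sqrt d$,*
$$W_2^2(q_T,p_T)\ \lesssim\ (d\log d)^{3/2}\,\mathcal E+\sqrt{d\log d}.$$
*(Proof in Appendix B.)*

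**Why one smoothing step is not enough.** An estimator is known to be accurate only on the training distribution. In dimension $d$, changing the noise variance by much more than $d^{-1/2}$ can leave that distribution. Smoothing at the safe scale $d^{-1/2}$ multiplies the estimation error by $\sqrt d$ in the derivative. This gives nothing even when the estimation error is $d^{-1/2}$.

**Smoothing along the path.** We can smooth much further by re-noising $z$ to an earlier point of the interpolation, but this requires knowing $t$. If $t$ is known to within $\delta$, we can safely go back by a fraction of about $1/(\delta\sqrt d)$. Going back also blurs time by this amount, and the two scales meet at $\delta=d^{-1/4}$.

Our clock answers each question "is $t>\tau$?" through a sequence of such probes, from $\delta=1$ down to this scale. A probe is consulted only if the coarser ones place $t$ close to $\tau$.

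### 4.2 The Gap Controls the Sampler

A velocity predictor contains a time estimator, because $t\,(d-z\cdot u)\approx d-\|z\|^2$. Replacing $u$ by $f^*(z)$ gives $\mathcal E\lesssim(\Delta+\log d)/d$, and hence our main result.

**Theorem 2 (From Loss to Samples).** *For every data distribution with $\|x\|\le\sqrt d$,*
$$W_2^2(q_T,p_T)\ \lesssim\ \sqrt d\,(\log d)^{3/2}\,(\Delta+\log d).$$
*In particular, for fixed $T$ the sampler is accurate whenever $\Delta=o\big(\sqrt d/\log^{3/2}d\big)$. (Proof in Appendix B.6.)*

The quantity $T\Delta=\min_f\int_0^T\mathbb E\|v^*(z_t,t)-f(z_t)\|^2dt$ increases with $T$. It therefore suffices to bound the gap on the full interval $[0,1]$. If that gap is at most $d^{1/2-a}$ for some $a>0$, then taking $\sigma$ to be a small negative power of $d$ makes $W_2^2(q_T,p_1)/d$ polynomially small.

## 5 A Gap of Order $\sqrt d$ Can Break the Sampler

Our example lies on the sphere of radius $\sqrt d$. With probability $\eta$, the data point is the pole $\sqrt d\,e_1$. Otherwise it is uniform on the parallel $\{\|x\|=\sqrt d,\ x_1=\sqrt d/2\}$.

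**Theorem 3 (Crossing Streams).** *Fix $T\in[\frac34,1)$. There are an absolute constant $c>0$ and constants $C,d_0$ depending on $T$ such that, for $d\ge d_0$ and $\eta\in[1/d,1/3]$, this distribution has the following properties.*

1. *Some estimator satisfies $\theta(z)=t+O_p(d^{-1/2})$.*
2. *$\mathcal C_\pi\ge cd$ and $\Delta\le C\big(1+\eta\sqrt{d\log(1/\eta)}\big)$.*
3. *$W_2^2(q_T,p_T)\ge c\,\eta d$.*

*(Proof in Appendix C.)*

**The mechanism.** By symmetry, the dynamics reduce to a plane. The two components trace curves that cross once after the start, one at time $1/3$ and the other at time $2/3$. Time is ambiguous for a duration of only about $d^{-1/2}$, so the loss barely changes.

However, trajectories of a planar autonomous field cannot cross. Those bound for the pole must therefore come in along the other curve. They arrive a third of a time unit late, and the sampler stops them early.

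**What the loss ratio misses.** With $\eta=1/3$, both conclusions proved in [5] for Gaussian data hold: time is identifiable at rate $d^{-1/2}$, and $\Delta/\mathcal C_\pi\to0$. The sampler is nevertheless inaccurate. Here $\Delta=O(\sqrt d)$ and $\mathcal E=O(d^{-1/2})$, so the thresholds of Theorems 1 and 2 are both sharp up to logarithms.

**Corollary 1 (Worst-Case Cost of Time-Blind Sampling).** *Fix $T\in[\frac34,1)$. There is $C=C(T)$ such that, for large $d$ and all $D\in[C,\sqrt d]$,*
$$\frac{\sqrt d\,D}{C\sqrt{\log d}}\ \le\ \sup_{p_1:\ \|x\|\le\sqrt d,\ \Delta\le D}W_2^2(q_T,p_T)\ \le\ C\sqrt d\,D\,(\log d)^{5/2}.$$

*Proof.* Apply Theorem 2, and Theorem 3 with $\eta$ a small multiple of $D/\sqrt{d\log d}$. ∎

**Changing the coupling.** Theorem 3 persists under mini-batch optimal transport [13] with any fixed batch size. Appendix D proves this, and extends the upper bounds to that coupling and to approximate fields.

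## 6 Related Work

**Estimating the noise level.** Helbling et al. [5] prove identifiability of time for spiked Gaussian data. Chávez [9] obtains identifiability and asymptotically equal normalized losses when the data energy concentrates. Shen [8] determines minimax rates for noise-level estimation. These results concern estimation or training. Theorem 1 identifies the estimation accuracy that suffices for sampling.

**Guarantees for blind samplers.** Sun et al. [4] bound the accumulated error using products of Lipschitz factors. Kadkhodaie et al. [6] prove a KL guarantee for a stochastic sampler when the intrinsic dimension $k$ satisfies $k^3\ll d$. Sahraee-Ardakan et al. [10] study the stability of different parametrizations. We treat the deterministic sampler, in Wasserstein distance, for arbitrary bounded data.

**Autonomous transport.** Closest to our work, Lee et al. [7] use (1) to prove exact transport at a hitting time, for data on a smooth manifold of codimension at least two. They point out that this time varies between trajectories. Christensen et al. [11] construct diffusions with random horizons, and building transports from a divergence equation goes back to Dacorogna and Moser [12]. The existence of $\zeta$ in Proposition 1 is a variant of these ideas. Our contribution is the sharp control of $\zeta-T$.

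**Techniques.** The choice among scales in our clock is in the spirit of Lepski's method [14]. The exponential estimate in Lemma B.2 is a finite-dimensional case of Ramer's change of variables [15]. Rewiring of paths that cross at equal times is familiar from rectified flow [3], where it preserves the marginals. In Theorem 3 the times differ.

## 7 Discussion

The time-blindness gap does certify sample quality, for all normalized data, once it falls below $\sqrt d$. Its ratio to the coupling variance cannot do so, because a brief confusion about time costs little loss and can cause a lasting delay. The threshold is a worst-case statement, so a particular distribution with a larger gap may still be sampled well.

Some questions remain. Our upper and lower bounds differ by logarithms. The constants grow polynomially as $T\to1$, and we do not treat a field trained up to the singular endpoint. We also work in continuous time, and our bound for learned fields needs control of a divergence as well as of the field itself.

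## References

[1] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

[2] M. S. Albergo, E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.

[3] X. Liu, C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. ICLR, 2023.

[4] Q. Sun, Z. Jiang, H. Zhao, K. He. Is noise conditioning necessary for denoising generative models? arXiv:2502.13129.

[5] A. Helbling, S. Gutierrez Hernandez, B. Hoover, D. H. Chau, P. Ram. What time is it? How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344.

[6] Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, E. P. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.

[7] C.-K. Lee, F. Coeurdoux, Y. Chen, S. Tang, P. Potaptchik, Y. Du, M. S. Albergo, E. Vanden-Eijnden. Beckmann transport models: From autonomous flows to one-step maps. arXiv:2608.01692.

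[8] Z. Shen. A statistical theory for blind denoising: Minimax estimation of the noise level from a single sample. arXiv:2609.33008.

[9] J. A. Chávez. On the asymptotic redundancy of timestep conditioning in diffusion models. arXiv:2606.20416.

[10] M. Sahraee-Ardakan, M. Delbracio, P. Milanfar. The geometry of noise: Why diffusion models don't need noise conditioning. arXiv:2602.18428.

[11] S. Christensen et al. Beyond fixed horizons: A theoretical framework for adaptive denoising diffusions. Preprint, 2025.

[12] B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. Ann. Inst. H. Poincaré C 7, 1990.

[13] A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. TMLR, 2024.

[14] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 1990.

[15] R. Ramer. On nonlinear transformations of Gaussian measures. J. Funct. Anal. 15, 1974.

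## A Proofs for Section 3: Reducing Sampling to Timing

Call a $C^1$ field *admissible* if $f(z)=a(z)(m(z)-z)$ with $0\le a\le1/\sigma$ and $\|m\|\le R\sqrt d$. Its trajectories satisfy
$$\|Y_s\|\le M:=\max\{\|Y_0\|,R\sqrt d\},\qquad\|\dot Y_s\|\le2M/\sigma. \tag{2}$$
For $t\le T$, the law $p_t$ is a Gaussian mixture with bounded centers and variance at least $\sigma^2$. Hence $\rho$ is smooth and positive, and $f^*$ is smooth. Since $u=(x-z_t)/(1-t)$, the field $f^*$ is admissible, with $a=\mathbb E[(1-t)^{-1}\mid z]$.

**Lemma A.1 (Arrival Time).** *Let $f$ be admissible, and let $\nu\ge0$ be continuous with $\operatorname{div}(\rho f)+\nu\ge p_0$. For the flow of $f$ started from $p_0$, there is a finite random time $\zeta$ such that $Y_\zeta$ has a density bounded by $\nu$, and*
$$\mathbb E\int_0^\zeta g(Y_s)\,ds\le\int g\rho\qquad\text{for all measurable }g\ge0. \tag{3}$$

*Proof.* The flow $\Phi_s$ of $f$ exists for all real $s$, by linear growth. Stop each trajectory at rate $\nu/\rho$. From an initial density $p$, the surviving density at time $s$ is
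$$P_sp(z)=p(\Phi_{-s}z)\exp\Big(-\int_0^s(\operatorname{div}f+\nu/\rho)(\Phi_{-r}z)\,dr\Big).$$
Differentiation gives $\partial_sP_s\rho=-P_s(\operatorname{div}(\rho f)+\nu)\le-P_sp_0$. Therefore the occupation density $\int_0^\infty P_sp_0\,ds$ is at most $\rho$, which is (3). Taking $g=1$ gives $\mathbb E\zeta\le T$. The density of $Y_\zeta$ is $\nu/\rho$ times the occupation density, so it is at most $\nu$. ∎

*Proof of Proposition 1.* By (1), the lemma applies to $f^*$ with $\nu=p_T$. A probability density bounded by $p_T$ equals $p_T$, so $Y_\zeta\sim p_T$.

We use an elementary fact. If $\int_0^SH(g)=B$, then splitting at $|g|=1$ gives
$$\int_0^S|g|\le\sqrt{SB}+B. \tag{4}$$

**Step 1: The clock is accurate at the endpoints.** Let $D(t)=\Theta(z_t)-t$, so $|D|\le1$. We have $\max|D|\le T^{-1}\int_0^T|D|+\int_0^T|\dot D|$. By (4), $\max D^2\lesssim\int_0^T(D^2+H(\dot D))$. Since $Y_0\sim p_0$ and $Y_\zeta\sim p_T$,
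$$\mathbb E\,\Theta(Y_0)^2+\mathbb E(\Theta(Y_\zeta)-T)^2\lesssim\mathcal K(\Theta).$$

**Step 2: The clock runs at unit rate along the sampler.** Put $B=\int_0^\zeta H\big((f^*\cdot\nabla\Theta)(Y_s)-1\big)ds$. The function $H$ is convex and $f^*=\mathbb E[u\mid z]$. So (3) and Jensen's inequality give $\mathbb EB\le\mathcal K(\Theta)$. By (4),
$$|\zeta-T|\le\Theta(Y_0)+|\Theta(Y_\zeta)-T|+\sqrt{\zeta B}+B.$$
Now use $\sqrt{\zeta B}\le\sqrt B+\frac12|\zeta-T|+\frac12B$ and absorb the middle term. Squaring and truncating at $1$ yields $\mathbb E\min\{(\zeta-T)^2,1\}\lesssim\mathcal K(\Theta)$.

**Step 3: Convert time to distance.** By (2), $\|Y_T-Y_\zeta\|\le(2M/\sigma)\min\{|\zeta-T|,1\}$. Also $\mathbb E[M^2;M>2R\sqrt d]\lesssim1$. The coupling $(Y_T,Y_\zeta)$ gives the result. ∎

## B Proofs for Section 4: Building a Clock

By (2), we may assume that $d$ exceeds an absolute constant. Fix a measurable $\theta:\mathbb R^d\to[0,T]$ and set
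$$e_t=|\theta(z_t)-t|,\qquad t_0=d^{-2},\qquad\ell=\frac{\sigma^2}{\sqrt{dL}},\qquad\mathcal E_\theta=\int_{t_0/2}^T\mathbb E e_t^2\,\frac{dt}t.$$
Note that $\inf_\theta\mathcal E_\theta\le3\mathcal E$. For a function $G$ on $\mathbb R^d$, write $\dot G=u\cdot\nabla G(z_t)$.

### B.1 Probes

Fix an odd $C^2$ function $\varphi$ with $0\le\varphi'\le1$, such that $\varphi(y)=y$ for $|y|\le3$ and $\varphi(y)=4$ for $y\ge5$.

A *probe* has a presumed time $\tau\in\mathcal T:=[100\ell,1-\sigma/2]$ and a resolution $\delta\in[\sqrt{\ell\tau},2]$. Put $\lambda=\ell/\delta$. Then
$$\lambda\le\tfrac1{10},\qquad\lambda\tau\le\delta. \tag{5}$$
Draw $\xi\sim\mathcal N(0,I_d)$, and draw $\alpha,\beta$ from the density $k(s)=2\sin^2(\pi s)$ on $[1,2]$. These draws are independent of each other and of $(x,\varepsilon)$. The density $k$ vanishes at the endpoints and satisfies $\int k'^2/k<\infty$. Define
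$$c=e^{-\lambda\alpha},\qquad h=(1-c\tau)^2-c^2(1-\tau)^2+\ell\beta,$$
$$\hat t(z)=\frac{\theta(cz+\sqrt h\,\xi)}c,\qquad G_{\tau,\delta}(z)=\mathbb E\,\varphi\Big(\frac{\hat t(z)-\tau}\delta\Big).$$
We have $c\ge\frac12$ and $\lambda/2\le1-c\le2\lambda$. Moreover,
$$h\ge(1-c)(1+c-2c\tau)\ge2c(1-c)(1-\tau)\gtrsim\lambda.$$
In particular, $G_{\tau,\delta}$ is smooth with bounded derivatives.

### B.2 Nearby Probes Inherit the Accuracy of the Estimator

**Lemma B.1.** *For every probe and every nondecreasing $F:[0,\infty)\to[0,4]$,*
$$\int_{t_0}^T\mathbf 1_{|t-\tau|\le6\delta}\ \mathbb EF(|\hat t(z_t)-t|)\,\frac{dt}t\ \lesssim\ \int_{t_0/2}^T\mathbf 1_{|t-\tau|\le10\delta}\ \mathbb EF(2e_t)\,\frac{dt}t+d^{-9}.$$

*Proof.* Let $|t-\tau|\le6\delta$. Given $x,\alpha,\beta$, the point $z'=cz_t+\sqrt h\,\xi$ is isotropic Gaussian with mean $ctx$ and variance
$$c^2(1-t)^2+h=(1-ct)^2+2c(1-c)(t-\tau)+\ell\beta.$$
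This equals $(1+r)(1-ct)^2$ with $|r|\le26\ell/\sigma^2=26/\sqrt{dL}\le\frac12$.

Write $z'=ctx+(1-ct)\sqrt{1+r}\,g$ with $g$ standard Gaussian. At this point, the likelihood ratio of $z'$ to $z_{ct}$ is
$$(1+r)^{-d/2}e^{r\|g\|^2/2}\le\exp\Big(\tfrac12|r|\,\big|\|g\|^2-d\big|+\tfrac12dr^2\Big).$$
Outside an event of probability $d^{-10}$ we have $|\|g\|^2-d|\le C\sqrt{dL}$, and then the ratio is bounded by an absolute constant. Since $|\hat t-t|\le2|\theta(z')-ct|$,
$$\mathbb EF(|\hat t(z_t)-t|)\lesssim\mathbb EF(2e_{ct})+d^{-10}.$$
Integrate, and for each fixed $c$ substitute $ct$ for $t$. This preserves $dt/t$. Finally, (5) gives $|ct-t|\le2\lambda(\tau+6\delta)\le4\delta$. ∎

### B.3 Probes Vary Slowly Along Training Paths

**Lemma B.2.** *Let $G=G_{\tau,\delta}$ and $t\in(0,T]$.*

*(a) For every event $A$ determined by $(x,\varepsilon)$,*
$$t\,\mathbb E\big[|\dot G|\mathbf 1_A\big]\lesssim\frac{L\delta+|t-\tau|}\ell\,\mathbb P(A)+d^{-9}.$$

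*(b) If $\delta=\sqrt{\ell\tau}$ and $|t-\tau|\le3\delta$, then*
$$\frac1\delta\Big\|G(z_t)-\frac{t-\tau}\delta\Big\|_{L^2}+\Big\|\dot G-\frac1\delta\Big\|_{L^2}\lesssim\frac{\|\hat t(z_t)-t\|_{L^2}}{\ell t}.$$

*Proof.* Since $tu=z_t-\varepsilon$, we can write $t\dot G=\mathcal AG(z_t)+N$, where
$$\mathcal A=z\cdot\nabla-(1-t)\operatorname{tr}\nabla^2,\qquad N=(1-t)\operatorname{tr}\nabla^2G(z_t)-\varepsilon\cdot\nabla G(z_t).$$
Let $X=\varphi((\hat t(z)-\tau)/\delta)-\varphi((t-\tau)/\delta)$, and let $V(z)=\mathbb EX^2$, averaging over the probe only. Then
$$V\le64,\qquad\mathbb EV(z_t)\le\delta^{-2}\,\mathbb E(\hat t(z_t)-t)^2. \tag{6}$$

**Step 1: Move $\mathcal A$ onto the probe parameters.** For bounded measurable $\psi$, let $Q=\mathbb E_\xi\psi(cz+\sqrt h\,\xi)$. Then $z\cdot\nabla Q=c\,\partial_cQ$ and $\operatorname{tr}\nabla^2Q=2c^2\partial_hQ$. Changing coordinates from $(c,h)$ to $(\alpha,\beta)$ gives
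$$\mathcal AQ=-\frac1\lambda\partial_\alpha Q+\frac b\ell\,\partial_\beta Q,\qquad b=2c\,[c(t-\tau)+\tau(1-c)].$$
By (5), $|b|\le2|t-\tau|+4\delta$.

Apply this with $\psi=\varphi((e^{\lambda\alpha}\theta-\tau)/\delta)$, and integrate by parts against $k(\alpha)k(\beta)$. The explicit dependence of $\psi$ on $\alpha$ produces the first term in
$$\mathcal AG(z)=\mathbb E\,\Psi(\hat t(z))+\mathbb E[XW], \tag{7}$$
where
$$\Psi(s)=\frac s\delta\,\varphi'\Big(\frac{s-\tau}\delta\Big),\qquad W=\frac{k'(\alpha)}{\lambda k(\alpha)}-\frac{b\,k'(\beta)}{\ell\,k(\beta)}.$$
We used $\mathbb EW=0$ to subtract the constant in $X$. By Cauchy–Schwarz,
$$|\mathbb E[XW]|\lesssim\frac{\delta+|t-\tau|}\ell\sqrt V. \tag{8}$$
The function $\Psi$ is supported on $|s-\tau|\le5\delta$. Hence (5) gives $|\Psi|\lesssim\delta/\ell$ and $|\Psi'|\lesssim1/\ell$.

**Step 2: Bound $N$ in mean square.** We have
$$\nabla Q=\frac c{\sqrt h}\,\mathbb E_\xi[\psi\,\xi],\qquad\nabla^2Q=\frac{c^2}h\,\mathbb E_\xi[\psi\,(\xi\xi^\top-I)].$$
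Bessel's inequality for Hermite polynomials gives $\|\nabla Q\|^2\le\operatorname{Var}_\xi(\psi)/h$ and $\|\nabla^2Q\|_F^2\le2\operatorname{Var}_\xi(\psi)/h^2$. Averaging over $\alpha,\beta$,
$$\|\nabla G\|\lesssim\sqrt{V/\lambda},\qquad\|\nabla^2G\|_F\lesssim\sqrt V/\lambda. \tag{9}$$
Fix $x$ and put $U(\varepsilon)=\nabla G(tx+(1-t)\varepsilon)$. Then $N=\operatorname{div}U-\varepsilon\cdot U$. Gaussian integration by parts gives
$$\mathbb EN^2=\mathbb E\|U\|^2+\mathbb E\operatorname{tr}\big((\nabla U)^2\big)\lesssim\lambda^{-2}\,\mathbb EV(z_t). \tag{10}$$

**Step 3: Bound the tails of $N$.** By (6) and (9), there is $a>0$ with $1/a\lesssim1$ such that $\tilde U=\pm a\lambda U$ satisfies $\|\tilde U\|\le1$ and $\|\nabla\tilde U\|_F\le\frac12$. The map $\varepsilon\mapsto\varepsilon+\tilde U(\varepsilon)$ is then a diffeomorphism, so
$$\mathbb E_\varepsilon\Big[e^{-\varepsilon\cdot\tilde U-\|\tilde U\|^2/2}\det(I+\nabla\tilde U)\Big]=1.$$
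The matrix $\nabla\tilde U$ is symmetric, and $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. Hence $\mathbb Ee^{\pm a\lambda N}\le e^{3/4}$. Splitting at $a\lambda|N|=10L$ gives
$$\mathbb E[|N|\mathbf 1_A]\lesssim\lambda^{-1}\big(L\,\mathbb P(A)+d^{-10}\big).$$
Together with (7) and (8), this proves (a).

**Step 4: Treat the finest resolution.** In (b) we have $3\delta\le0.3\tau$, so $t\asymp\tau$ and $\delta^2\asymp\ell t$. Also $\varphi((t-\tau)/\delta)=(t-\tau)/\delta$ and $\Psi(t)=t/\delta$. The bound on $G$ follows from (6). Combining (6), (7), (8), (10) and $|\Psi'|\lesssim1/\ell$ gives $\|t\dot G-t/\delta\|_{L^2}\lesssim\|\hat t(z_t)-t\|_{L^2}/\ell$. ∎

### B.4 A Coarse-to-Fine Test

Fix an odd nondecreasing $C^2$ function $S$ with $S=1$ on $[\frac12,\infty)$. Fix an even $C^1$ gate $g:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$.

For $\tau\in\mathcal T$, let $\delta_j=2^j\sqrt{\ell\tau}$ for $0\le j\le J$, where $J\lesssim L$ is the first index with $\delta_J\ge1$. Write $G_j=G_{\tau,\delta_j}$ and define
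$$\chi_0=S(G_0),\qquad\chi_j=(1-g(G_j))\,\chi_{j-1}+g(G_j)\operatorname{sign}G_j,\qquad\chi^\tau=\chi_J.$$
These are $C^1$ functions of $z$ with values in $[-1,1]$.

Given $(z,t,\tau)$, call level $j$ *relevant* if $|t-\tau|\le6\delta_j$. Say that it *fails* if $|G_j(z)-\varphi((t-\tau)/\delta_j)|\ge\frac12$. Call the triple *bad* if some relevant level fails, and *good* otherwise.

**Lemma B.3.** *(a) If the triple is good, then on a neighborhood of $z$,*
$$\chi^\tau=\begin{cases}S(G_0),&|t-\tau|\le3\delta_0,\\ \operatorname{sign}(t-\tau),&|t-\tau|>3\delta_0.\end{cases}$$
*(b) If $j$ is the largest relevant level that fails at $z=z_t$, then $|\dot\chi^\tau|\lesssim\sum_{i\le\min\{j+3,J\}}|\dot G_i|$.*

*Proof.* (a) Goodness is an open condition in $z$, so it suffices to check the value at $z$. Let $m$ be the smallest relevant level, which exists because $J$ is relevant.

If $|t-\tau|\le3\delta_0$, then $m=0$ and $\chi_m=S(G_0)$. Otherwise $|t-\tau|>3\delta_m$, so $\operatorname{sign}(t-\tau)\,G_m>\frac52$ and $\chi_m=\operatorname{sign}(t-\tau)$.

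Now suppose $j>m$ and $g(G_j)\ne0$. Then $|G_j|>1$. Since level $j$ does not fail, $G_j$ has the sign of $t-\tau$, and $|t-\tau|>\delta_j/2\ge\delta_0$. In both cases above this forces $\chi_m=\operatorname{sign}(t-\tau)$. By induction, no level above $m$ changes the value.

(b) For $i\ge j+4$, level $i$ does not fail and $|t-\tau|\le\frac38\delta_i$. So $|G_i|<\frac78$, and its gate vanishes near $z$. For the remaining levels, use $|\dot\chi_0|\lesssim|\dot G_0|$ and $|\dot\chi_i|\le|\dot\chi_{i-1}|+2\|g'\|_\infty|\dot G_i|$. ∎

### B.5 The Clock

Define
$$\Theta(z)=\int_{\mathcal T}\frac{1+\chi^\tau(z)}2\,d\tau.$$
By (9), $\|\nabla\chi^\tau\|\lesssim\sum_j\sqrt{\delta_j/\ell}\lesssim\ell^{-1/2}$. Hence $\Theta$ is a clock with $\|\nabla\Theta\|\lesssim\ell^{-1/2}$.

**Proposition B.4.** $\mathcal K(\Theta)\lesssim L\,\mathcal E_\theta/\ell+L\ell$.

Inserting this in Proposition 1 and minimizing over $\theta$ proves Theorem 1.

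*Proof.* Times $t<t_0$ contribute $\lesssim t_0\sqrt{d/\ell}\lesssim1/d$. Below, $t$ ranges over $[t_0,T]$, $\tau$ ranges over $\mathcal T$, and $z=z_t$.

**Step 1: Bound the total cost of failures.** We claim that
$$\mathcal B:=\iint\sum_{j\text{ relevant}}\frac{\delta_j}{\ell t}\,\mathbb P(j\text{ fails})\,dt\,d\tau\lesssim\frac{\mathcal E_\theta}\ell+d^{-8}. \tag{11}$$
For the probe at level $j$,
$$|G_j-\varphi((t-\tau)/\delta_j)|\le\tfrac14+8\,\mathbb P(|\hat t-t|>\delta_j/4\mid z).$$
By Markov's inequality, $\mathbb P(j\text{ fails})\le32\,\mathbb P(|\hat t-t|>\delta_j/4)$. Lemma B.1 now gives
$$\mathcal B\lesssim\frac1\ell\int_{t_0/2}^T\mathbb E\Big[\int\sum_j\delta_j\,\mathbf 1\{|t-\tau|\le10\delta_j,\ \delta_j<8e_t\}\,d\tau\Big]\frac{dt}t+d^{-8}.$$
The sum is at most $16e_t$, and it vanishes unless $|t-\tau|<80e_t$. This proves (11).

**Step 2: Bound the error in the value of the clock.** By Lemma B.3(a),
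$$|\Theta(z_t)-t|\le100\ell+6\sqrt\ell+\int\mathbf 1_{\rm bad}\,d\tau.$$
The last integral is at most $1$, and $\delta_j/(\ell t)\ge1$. Therefore $\int\mathbb E(\Theta(z_t)-t)^2dt\lesssim\ell+\mathcal B$.

**Step 3: Split the error in the rate.** Put $y=(t-\tau)/\delta_0$ and $r_\tau=S'(y)/\delta_0$. Then $\dot\Theta-1=\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$\mathrm I=\frac12\int r_\tau\,d\tau-1,\qquad\mathrm{II}=\frac12\int(\dot\chi^\tau-r_\tau)\mathbf 1_{\rm good}\,d\tau,\qquad\mathrm{III}=\frac12\int(\dot\chi^\tau-r_\tau)\mathbf 1_{\rm bad}\,d\tau.$$
Since $H$ is $2$-Lipschitz and $H(s)\le s^2$,
$$H(\dot\Theta-1)\le2\,\mathrm I^2+2\,\mathrm{II}^2+2|\mathrm{III}|.$$
For fixed $t$, the variable $y$ decreases in $\tau$, and
$$\frac{d\tau}{\delta_0}=\frac{2\tau}{t+\tau}\,|dy|\le2\,|dy|. \tag{12}$$

**Step 4: Bound term I.** By (12), $|\mathrm I|\le1$. If $t\ge105\ell$, the range of $y$ covers $[-\frac12,\frac12]$, which contains the support of $S'$. On that interval,
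$$\Big|\frac{2\tau}{t+\tau}-1\Big|=\frac{|y|\sqrt{\ell\tau}}{t+\tau}\le\sqrt{\ell/t}.$$
Since $\int S'=2$, we get $|\mathrm I|\le\sqrt{\ell/t}$ for these $t$. Hence $\int\mathrm I^2dt\lesssim L\ell$.

**Step 5: Bound term II.** By Lemma B.3(a), only $|t-\tau|\le3\delta_0$ contributes. For such $\tau$, the integrand on good triples is $S'(G_0)\dot G_0-S'(y)/\delta_0$. These $\tau$ form a set of length $\lesssim\sqrt{\ell t}$, on which $\delta_0\asymp\sqrt{\ell t}$. Cauchy–Schwarz and Lemma B.2(b) give
$$\mathbb E\,\mathrm{II}^2\lesssim\frac1{\ell t}\int\mathbf 1_{|t-\tau|\le3\delta_0}\ \mathbb E(\hat t-t)^2\,\frac{d\tau}{\delta_0},$$
where $\hat t$ is the level-$0$ probe. Integrate in $t$ and apply Lemma B.1 with $F(s)=\min\{s^2,4\}$, noting that $|\hat t-t|\le2$. By (12), $\int\mathbf 1_{|t-\tau|\le10\delta_0}\,d\tau/\delta_0\le40$. Thus
$$\int\mathbb E\,\mathrm{II}^2dt\lesssim\mathcal E_\theta/\ell+d^{-7}.$$

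**Step 6: Bound term III.** For a relevant level $j$, Lemma B.2(a) and $J\lesssim L$ give
$$\sum_{i\le\min\{j+3,J\}}\mathbb E\big[|\dot G_i|\,\mathbf 1_{j\text{ fails}}\big]\lesssim\frac{L\delta_j}{\ell t}\,\mathbb P(j\text{ fails})+\frac{Ld^{-9}}t.$$
Where $r_\tau\ne0$ we have $t\asymp\tau$, so $r_\tau\lesssim1/\delta_0\lesssim\delta_j/(\ell t)$. By Lemma B.3(b), summing over relevant $j$ and integrating yields
$$\int\mathbb E|\mathrm{III}|\,dt\lesssim L\mathcal B+d^{-8}.$$
Adding the estimates and using (11) completes the proof. ∎

### B.6 Reading Time from the Velocity

*Proof of Theorem 2.* By Theorem 1, it suffices to show that $\mathcal E\lesssim(\Delta+L)/d$. Define
$$n_1=(1-t)(\|\varepsilon\|^2-d)+t\,x\cdot\varepsilon,\qquad n_2=-(1-t)(\|\varepsilon\|^2-d)+(1-2t)\,x\cdot\varepsilon.$$
Both have second moment at most $3d$. Expanding, and using $\|x\|^2\le d$,
$$t(d-z\cdot u)=d-\|z\|^2+n_1,\qquad d-z\cdot u\ge2\sigma d-n_2.$$
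Condition on $(z,t)$. With $\bar n_i=\mathbb E[n_i\mid z,t]$ and $D=d-z\cdot v^*(z,t)$, this gives
$$tD=d-\|z\|^2+\bar n_1,\qquad D\ge2\sigma d-\bar n_2.$$
The time-blind quantity $\tilde D=\max\{d-z\cdot f^*(z),\,2\sigma d\}$ therefore satisfies $|\tilde D-D|\le\|z\|\,\|f^*-v^*\|+|\bar n_2|$.

Let $\theta(z)$ be the projection of $(d-\|z\|^2)/\tilde D$ onto $[0,T]$. Then
$$|\theta(z)-t|\le\frac{t\,\|z\|\,\|f^*-v^*\|+|\bar n_1|+|\bar n_2|}{2\sigma d}.$$
Since $\mathbb P(\|z_t\|>2\sqrt d)\lesssim1/d$ and $e_t\le1$, we obtain, for each $t$,
$$d\,\mathbb Ee_t^2\lesssim1+t^2\,\mathbb E\|f^*(z_t)-v^*(z_t,t)\|^2.$$
Divide by $t+d^{-2}$ and average over $t$. ∎

## C Proofs for Section 5: Crossing Streams

### C.1 Reduction to the Plane

Write $z=(z^{(1)},z_\perp)$, where $z^{(1)}$ is the first coordinate, and set
$$w(z)=(a,r)=(z^{(1)},\|z_\perp\|)/\sqrt d.$$
Let the label $y$ be $1$ for the pole and $2$ for the parallel. Define
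$$\gamma_1(t)=(t,\,1-t),\qquad\gamma_2(t)=\Big(\tfrac t2,\ \sqrt{(1-t)^2+\tfrac34t^2}\Big),\qquad\Gamma_y=\gamma_y([0,T]).$$
As graphs over $a$, the curves satisfy $r_2(a)^2-r_1(a)^2=2a(3a-1)$. They meet only at $a=0$ and $a=\frac13$, both times transversally. Between these points $\Gamma_1$ is the upper curve, and afterwards it is the lower one.

Let $Z=|\varepsilon^{(1)}|+\big|\|\varepsilon_\perp\|-\sqrt d\big|+|\varepsilon_\perp\cdot x_\perp|/\sqrt d$. Given $x$, this variable is sub-Gaussian with an absolute constant. Expanding $\|z_\perp\|^2$ shows that, on the event $Z\le c_0\sqrt d$ and for all $t\le T$,
$$\|w(z_t)-\gamma_y(t)\|+\Big\|\frac d{dt}w(z_t)-\gamma_y'(t)\Big\|\le\frac{C_1Z}{\sqrt d}. \tag{13}$$
Here $c_0$ and $C_1$ depend only on $T$. The complementary event has exponentially small probability. Since $\|u\|/\sqrt d$ has bounded moments, its contribution to each expectation below is exponentially small.

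The law of $(\varepsilon,x)$ is invariant under orthogonal maps fixing $e_1$. Hence $v^*(z,t)$ and $f^*(z)$ lie in the span of $e_1$ and $z_\perp$. Moreover, $w(Y_s)$ solves a smooth autonomous equation on $\{r>0\}$.

Let $\Pi_z$ be the projection onto that span. In the basis $(e_1,z_\perp/\|z_\perp\|)$, the vector $\Pi_zu$ has coordinates $\sqrt d\,\frac d{dt}w(z_t)$.

### C.2 Time is Identifiable and the Gap is Small

*Proof of Theorem 3, parts 1 and 2.*

**Step 1: Bound the coupling variance.** We have $\mathcal C_\pi\ge\mathbb E\|u-\Pi_zu\|^2$, and
$$\|u-\Pi_zu\|^2=\frac{\|x_\perp\|^2\|\varepsilon_\perp\|^2-(x_\perp\cdot\varepsilon_\perp)^2}{\|z_\perp\|^2}.$$
Given $y=2$, this exceeds $d/2$ with probability tending to one. So $\mathcal C_\pi\ge d/4$ for large $d$.

**Step 2: Estimate the label and the time.** Let $b=C_2\sqrt{\log(1/\eta)}$. Set $\hat y=1$ if
$$\operatorname{dist}(w,\Gamma_1)+b/\sqrt d<\operatorname{dist}(w,\Gamma_2),$$
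and $\hat y=2$ otherwise. Let $\theta(z)$ be the parameter of a nearest point of $\Gamma_{\hat y}$. When $\hat y=y$, (13) gives $|\theta-t|\lesssim Z/\sqrt d$.

By transversality, the times at which one curve is within distance $s$ of the other have measure $O(s)$. There are two kinds of labeling error.

- If $y=1$ and $\hat y=2$, then $\operatorname{dist}(\gamma_1(t),\Gamma_2)\le(2C_1Z+b)/\sqrt d$.
- If $y=2$ and $\hat y=1$, then $C_1Z>b$ and $\operatorname{dist}(\gamma_2(t),\Gamma_1)\le2C_1Z/\sqrt d$.

Since $t$ is independent of $(y,Z)$, taking $C_2$ large gives
$$\mathbb P(\hat y\ne y)\lesssim\frac{\eta(1+b)+\mathbb E[Z;\,C_1Z>b]}{\sqrt d}\lesssim\eta\sqrt{\frac{\log(1/\eta)}d}.$$
This proves part 1.

**Step 3: Bound the gap.** Let $f(z)$ have coordinates $\sqrt d\,\gamma_{\hat y}'(\theta(z))$ in the basis above. Since $v^*=\mathbb E[\Pi_zu\mid z,t]$, the optimality of $f^*$ and Jensen's inequality give
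$$\Delta\le\mathbb E\|v^*-f\|^2\le\mathbb E\|\Pi_zu-f\|^2\lesssim1+d\,\mathbb P(\hat y\ne y).$$
This proves part 2. ∎

### C.3 Trajectories Bound for the Pole Arrive Late

*Proof of Theorem 3, part 3.* Fix a small absolute constant $\kappa>0$, and let $U_y$ be the open $\kappa$-neighborhood of $\Gamma_y$. For an absolute constant $C$, these tubes are disjoint within each of the strips
$$S_-=\{C\kappa<a<\tfrac13-C\kappa\},\qquad S_+=\{a>\tfrac13+C\kappa\}.$$
Let $\zeta$ be the arrival time of Proposition 1, and write $w_s=(a_s,r_s)=w(Y_s)$.

**Step 1: Nearly all trajectories follow the tubes.** Let $m=1$ on $U_1$ and $m=\frac12$ elsewhere. Call a trajectory *regular of type $y$* if:

- (i) $w_0$ is within $\kappa/4$ of $(0,1)$, and $w_\zeta$ is within $\kappa/4$ of $\gamma_y(T)$;
- (ii) $w_s\in U_1\cup U_2$ for all $s\le\zeta$;
- (iii) $\int_0^\zeta(\dot a_s-m(w_s)-\kappa)_+\,ds\le\kappa$.

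Up to exponentially small errors, (i) holds with probability $\eta$ for type 1 and $1-\eta$ for type 2. This is because $Y_0\sim p_0$ and $Y_\zeta\sim p_T$.

A trajectory satisfying (i) and violating (ii) travels a planar distance of at least $\kappa/2$ outside the $\kappa/2$-neighborhood of $\Gamma_1\cup\Gamma_2$. By (3) and Jensen's inequality, the expected distance traveled there is at most
$$\int_0^T\mathbb E\Big[\frac{\|u\|}{\sqrt d};\ \operatorname{dist}(w(z_t),\Gamma_1\cup\Gamma_2)\ge\frac\kappa2\Big]dt.$$
Likewise, the integral in (iii) has expectation at most $\int_0^T\mathbb E(u^{(1)}/\sqrt d-m(w(z_t))-\kappa)_+\,dt$. Both bounds are exponentially small by (13). By Markov's inequality, so is the probability of being irregular.

**Step 2: Trajectories keep their order.** For $a<\frac12$,
$$\dot a=\mathbb E\Big[\frac{x^{(1)}/\sqrt d-a}{1-t}\ \Big|\ z\Big]>0.$$
So a regular trajectory crosses $S_-$ once, inside a single tube. It then enters $S_+$ and stays there, inside the tube of its type.

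On $\frac16\le a\le0.35$, regular trajectories are graphs solving one smooth scalar equation for $dr/da$. By uniqueness, they keep their order. At $a=0.35$, every type-2 graph is above every type-1 graph. The same therefore holds at $a=\frac16$.

**Step 3: Type-1 trajectories come in along $\Gamma_2$.** Suppose that some regular type-1 trajectory crosses $S_-$ in the upper tube $U_1$. By Step 2, every regular type-2 trajectory does so too.

By (iii), each of these spends time at least $(\frac16-\kappa)/(1+\kappa)$ in $A=U_1\cap\{\frac1{12}\le a\le\frac14\}$. Since $1-\eta\ge\frac23$, the expected time spent in $A$ before $\zeta$ is at least $\frac19-O(\kappa)-o(1)$. But (3) and (13) bound it by
$$\int_0^T\mathbb P(w(z_t)\in A)\,dt\le\frac\eta6+o(1)\le\frac1{18}+o(1).$$
This is a contradiction. So every regular type-1 trajectory crosses $S_-$ in $U_2$, where $m=\frac12$.

**Step 4: They are far from the target at time $T$.** By (iii), such a trajectory leaves $S_-$ no earlier than $\frac23-O(\kappa)$. Applying (iii) again gives
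$$a_s\le T-\tfrac13+O(\kappa)\qquad\text{for }s\le\min\{\zeta,T\}.$$
Since $a_\zeta\ge T-\kappa$, we have $\zeta>T$, and $w_T$ is at distance at least $\frac14$ from $\gamma_1(T)$.

Also, either $a_T\le\frac13+C\kappa$ or $w_T\in U_1$. The point $\gamma_2(T)$ has first coordinate at least $\frac38$, and its distance from $\Gamma_1$ is bounded below by an absolute constant. Thus $w_T$ is at distance at least an absolute constant $c_1$ from both endpoints.

This event has probability $\eta-e^{-\Omega(d)}$. Under $p_T$, the point $w$ lies within $c_1/2$ of an endpoint except with probability $e^{-\Omega(d)}$. Since $w$ is $d^{-1/2}$-Lipschitz and $\eta\ge1/d$,
$$W_2^2(q_T,p_T)\ge\big(\eta-e^{-\Omega(d)}\big)\frac{c_1^2d}4\ge c\,\eta d.\qquad∎$$

## D Mini-Batch Couplings and Approximate Fields

Mini-batch optimal transport draws $B$ noise points and $B$ data points independently. It matches them optimally for the quadratic cost, breaking ties uniformly, and returns a random matched pair.

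**Proposition D.1 (Mini-Batch Optimal Transport).** *Under this coupling, Theorem 3 holds with $C,d_0$ depending also on $B$. Theorems 1 and 2 hold with an extra factor $B$, where $\mathcal E$ and $\Delta$ on the right-hand sides are those of the independent coupling.*

*Proof.* Relative to the independent coupling, the pair has density
$$K(\varepsilon,x)=B\cdot\mathbb P(\varepsilon_1\text{ is matched to }x_1\mid\varepsilon_1=\varepsilon,\ x_1=x)\le B,$$
where subscripts now index the batch. Translating all noise points by the same vector does not change the matching. So $K(\varepsilon,x)=\mathbb EF(\varepsilon_2-\varepsilon,\dots,\varepsilon_B-\varepsilon,x)$ for some bounded $F\ge0$.

It follows that $K$ is smooth in $\varepsilon$, with derivatives bounded uniformly in $x$. For almost every $x$ it is also positive, since $\mathbb E_\varepsilon K=1$. Thus $\rho$ is smooth and positive, $f^*$ is admissible, and Proposition 1 applies.

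The defect of any clock is at most $B$ times its defect under the independent coupling, which gives the upper bounds. Apart from this regularity, Appendix C uses only rotational invariance and the conditional sub-Gaussian tails of $Z$. The matching preserves the invariance, and $K\le B$ preserves the tails. ∎

**Proposition D.2 (Approximate Fields).** *Let $f$ be admissible, and put*
$$\epsilon_0=\int\|f-f^*\|\rho,\qquad\epsilon_1=\int\big|\operatorname{div}(\rho(f-f^*))\big|.$$
*Theorems 1 and 2 hold for the sampler driven by $f$, after adding $d\big((dL)^{1/4}\epsilon_0+\epsilon_1\big)$ to their right-hand sides.*

*Proof.* Apply Lemma A.1 with $\nu=p_T+|\operatorname{div}(\rho(f-f^*))|$. The law of $Y_\zeta$ is then within total variation $\epsilon_1$ of $p_T$.

Repeat the proof of Proposition 1 with the clock of Appendix B.5. Step 1 gains a term $\epsilon_1$. Step 2 gains $2\epsilon_0\sup\|\nabla\Theta\|\lesssim(dL)^{1/4}\epsilon_0$, because $H$ is $2$-Lipschitz. Finally, couple $Y_\zeta$ with $z_T$ so that they differ with probability at most $\epsilon_1$. By (2) and Gaussian tails, this event contributes $\lesssim1+d\epsilon_1$ to $\mathbb E\|Y_T-z_T\|^2$. ∎
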